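# The Inertial Step-Sizes for Which the Refined Inertial DC Algorithm Finds Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DC algorithm (DCA) can converge, from an open set of starting points, to a critical point that is not directionally stationary. Inertia has been observed to help, but the convergence theory of the inertial DC algorithm (InDCA) and of its refinement (RInDCA) by You and Niu gives only criticality. We determine which inertial step-sizes guarantee more when the first DC component is smooth and the second is a finite maximum of smooth functions. Under a nondegeneracy assumption, RInDCA converges to a strict local minimizer from almost every initial pair if
$$(\sqrt L-\sqrt\mu)^2<\gamma<\sigma_1^2/L,$$
where $\sigma_1,L,\mu$ are curvature bounds. Neither inequality can be relaxed. Adding a quadratic to both components always makes this window meet the step-size range of RInDCA. In contrast, there is a function of one variable on which InDCA fails for every decomposition with a $C^2$ first component and every step-size in its range. Under an observability condition and in the absence of saddles, RInDCA has only finitely many exceptional starting points in each bounded set, and this conclusion is stable under perturbations.

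## 1 Introduction

A critical point of a nonsmooth difference-of-convex (DC) function may admit directions of first-order descent. We study whether inertia excludes such limits for the program
$$\min\{f(x):=f_1(x)-f_2(x):x\in\mathbb R^n\},\qquad f_2=\max_{i\in\mathcal I}\psi_i. \tag{P}$$
The set $\mathcal I$ is finite but may be exponentially large, so sums of maxima are included.

The functions $g_i:=f_1-\psi_i$ are the *branches* of $f=\min_i g_i$. A branch is *active* at $x$ if $g_i(x)=f(x)$. We call $\bar x$ a *base point* if some active branch has zero gradient at $\bar x$. The following assumption is in force in Sections 3–5.

**Assumption 1.**

(a) The functions $f_1$ and $\psi_i$ are $C^3$, and $f$ is coercive. Moreover, $f_1$ is $\sigma_1$-convex with $\sigma_1>0$, and each $\psi_i$ is $\sigma_2$-convex with $\sigma_2\ge0$.

(b) At each base point $\bar x$, exactly one active branch $g_{i(\bar x)}$ has zero gradient, and $H:=\nabla^2g_{i(\bar x)}(\bar x)$ is nonsingular.

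(c) There are constants $0<\mu\le L$ such that $H\succeq\mu I$ and $\nabla^2f_1(\bar x)\preceq LI$ at every base point with $H\succ0$.

Base points are critical, that is, $\nabla f_1(\bar x)\in\partial f_2(\bar x)$. They are of three kinds.

- If $H$ has a negative eigenvalue, we call $\bar x$ a *saddle*.
- If $H\succ0$ and no other branch is active, then $\bar x$ is a strict local minimizer.
- If $H\succ0$ and another branch $g_j$ is active, we call $\bar x$ a *ledge*. The directional derivative of $f$ along $-\nabla g_j(\bar x)$ is then negative, so $\bar x$ is not directionally stationary (d-stationary).

The simplest ledge is the origin for $f(x)=\frac12x^2+\min\{0,x\}$, an example of Pang, Razaviyayn and Alvarado [12]. DCA [13] can approach it from the right forever without meeting the second branch.

Several methods guarantee d-stationarity by adding a mechanism to DCA. Pang et al. [12] solve subproblems for the nearly active pieces, or sample among them, and Lu et al. [9] developed proximal and extrapolated variants. Aragón Artacho et al. [1] add a direct search along a positive spanning set. Recent methods use random perturbations [3], random exploration steps [5], or randomized active sets [10]; see also [7]. These methods do not need our nondegeneracy assumption for d-stationarity, and several allow constraints or a nonsmooth $f_1$.

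De Oliveira and Tcheou [2] proposed instead to add a heavy-ball term:
$$x^{k+1}=\operatorname*{argmin}_x\{f_1(x)-\langle y^k+\gamma(x^k-x^{k-1}),x\rangle\},\qquad y^k\in\partial f_2(x^k). \tag{1}$$
Their method, InDCA, uses $\gamma<\sigma_2/2$. They observed that it can avoid critical points that are not d-stationary, and proved that its limit points are critical. You and Niu [17] enlarged the range to $\gamma<(\sigma_1+\sigma_2)/2$ in order to gain speed, and called the method RInDCA. We know of no theorem giving d-stationarity for either method when $f_2$ is nonsmooth. Saddle-avoidance results such as [8, 11] do not apply to ledges, because the linearized iteration there is stable.

In this paper we ask whether the enlarged range changes the kind of point that (1) can be guaranteed to find. It does. Our *contributions* are:

1. We find the exact window of step-sizes in which (1) almost surely reaches a local minimizer of every problem satisfying Assumption 1 (Theorems 1 and 3). The iteration is unchanged. It uses one subgradient and one subproblem per step, and no function values.
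2. For observable ledges we prove a deterministic result with finitely many exceptional starts in each bounded set. It also bounds the basins of the shallow local minimizers obtained by perturbing ledges (Theorem 2).
3. We show that the range of RInDCA always meets the window after a quadratic shift (Proposition 1). The range of InDCA is insufficient, as is any range $\gamma\le c(\sigma_1+\sigma_2)$ with $c<1/2$, whatever decomposition with $f_1\in C^2$ is used (Theorem 4).

Section 2 collects two tools. Section 3 describes the runs of (1) and the window. Section 4 contains the local analysis, Section 5 the convergence theorems, and Section 6 the sharpness results.

## 2 Notations and preliminaries

The norm $\|\cdot\|$ is Euclidean. A function $h$ is $\sigma$-convex if $h-\frac\sigma2\|\cdot\|^2$ is convex. "Null" and "almost every" refer to Lebesgue measure. The letter $C$ denotes positive constants that may change from line to line.

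For saddles we use the centre-stable manifold theorem, as in [8, 11].

**Lemma 1** (see [15, Theorem III.7]). *Let $\bar w$ be a fixed point of a $C^1$ diffeomorphism $\Phi$ of a Euclidean space. If $D\Phi(\bar w)$ has an eigenvalue of modulus greater than one, then $\bar w$ has a neighborhood $U$ such that the points whose forward orbits stay in $U$ form a null set.*

For ledges we use a quantitative form of the classical fact that linear recurrences without positive characteristic roots oscillate [6]. The use of a polynomial multiple with nonnegative coefficients goes back to Poincaré.

**Lemma 2.** *Let $J$ be a real square matrix without real eigenvalues. There are $q\in\mathbb N$ and $C>0$ such that, for every linear form $\ell$, vector $w$ and $\tau\ge0$,*
$$\ell(J^\nu w)\ge-\tau\quad(0\le\nu\le q)\qquad\Longrightarrow\qquad|\ell(w)|\le C\tau.$$

*Proof.* The characteristic polynomial of $J$ is a product of factors $(s-z)(s-\bar z)$ with $z=re^{\mathrm i\theta}$ and $0<\theta<\pi$. For each factor, let $N$ be the first integer with $N\theta\ge\pi/2$. Then $\cos N\theta\le0$, so
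$$1-2r^{-N}\cos(N\theta)\,s^N+r^{-2N}s^{2N}$$
has nonnegative coefficients. It vanishes at $z$ and $\bar z$.

Let $p(s)=1+\sum_{\nu=1}^qp_\nu s^\nu$ be the product of these polynomials. Then $p_\nu\ge0$, and $p(J)=0$ by the Cayley–Hamilton theorem. Hence
$$-\tau\le\ell(w)=-\sum_{\nu=1}^qp_\nu\,\ell(J^\nu w)\le p(1)\tau.\qquad\square$$

## 3 The algorithm and its step-size window

We call $\gamma$ *admissible* if $0\le\gamma<(\sigma_1+\sigma_2)/2$. The state of (1) is $w^k:=(x^k,x^{k-1})$. We allow any initial pair $w^0$, and treat separately the start from rest, $x^{-1}=x^0$, used in [17].

A run is *pure* if, for each $k$, $y^k=\nabla\psi_{i_k}(x^k)$ for a branch $i_k$ active at $x^k$. This is the usual way of selecting a subgradient of a maximum. A pure run satisfies $w^{k+1}=\Phi_{i_k}(w^k)$, where
$$\Phi_i(x,x^-):=\Big((\nabla f_1)^{-1}\big(\nabla\psi_i(x)+\gamma(x-x^-)\big),\,x\Big).$$
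For $\gamma>0$, the map $\Phi_i$ is a $C^2$ diffeomorphism of $\mathbb R^{2n}$, with inverse
$$(x^+,x)\mapsto\big(x,\;x-\gamma^{-1}(\nabla f_1(x^+)-\nabla\psi_i(x))\big).$$
Let $\mathcal G$ be the countable family of finite compositions of the $\Phi_i$, including the identity.

To allow perturbations, we call a sequence $\{x^k\}$ with indices $\{i_k\}$ a *$\delta$-run* if, for all $k\ge0$,
$$g_{i_k}(x^k)\le f(x^k)+\delta,\qquad\|\nabla f_1(x^{k+1})-\nabla\psi_{i_k}(x^k)-\gamma(x^k-x^{k-1})\|\le\delta.$$
The $0$-runs are the pure runs. By strong convexity of $f_1$, every $\delta$-run satisfies
$$\|w^{k+1}-\Phi_{i_k}(w^k)\|\le\delta/\sigma_1. \tag{2}$$

The *window* consists of the step-sizes satisfying
$$\gamma>(\sqrt L-\sqrt\mu)^2, \tag{W1}$$
$$\gamma<\sigma_1^2/L. \tag{W2}$$
The bound in (W1) is the critical damping value familiar from Polyak's analysis of quadratics [14]. Above it the iterates oscillate, and so tend to cross into the region of another branch. Condition (W2) prevents the curvature of the boundary between the regions from hiding this oscillation.

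A *shift* by $\rho\ge0$ adds $\frac\rho2\|\cdot\|^2$ to $f_1$ and to every $\psi_i$. It preserves the branches and $\mu$, and adds $\rho$ to $\sigma_1$, $\sigma_2$ and $L$.

**Proposition 1.**

*(i) If $\rho\ge2L^2/\mu$, then $\gamma=\rho-L$ is admissible and lies in the window of the shifted decomposition.*

*(ii) If $L\ge9\mu$, the range of InDCA misses the window for every shift.*

*Proof.* (i) Since $\rho\ge2L$, we have $0<\gamma<\rho$, so $\gamma$ is admissible. Condition (W2) follows from $\gamma(L+\rho)=\rho^2-L^2<(\sigma_1+\rho)^2$. Condition (W1) follows from
$$\big(\sqrt{\rho+L}-\sqrt{\rho-L}\big)^2=\frac{2L^2}{\rho+\sqrt{\rho^2-L^2}}<\mu.$$

(ii) A global minimizer is a base point with $H\succ0$, so $\sigma_2\le L-\mu$. With $L'=L+\rho\ge9\mu$, we get
$$(\sigma_2+\rho)/2\le(L'-\mu)/2\le(\sqrt{L'}-\sqrt\mu)^2.\qquad\square$$

The following two classes satisfy Assumption 1 and have no saddles.

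**Example 1** (Polyhedral DC programs). Let $f_1\in C^3$ satisfy $0\prec\sigma_1I\preceq\nabla^2f_1\preceq LI$, and let the $\psi_i$ be distinct affine functions. Two affine functions with the same value and gradient at a point coincide, so Assumption 1 holds with $\mu=\sigma_1$. One instance is $\frac12\|x\|^2-\|Mx\|_1$, from $\ell_1$-norm principal component analysis. Here $L=\mu=1$, and every positive admissible step-size lies in the window.

**Example 2** (Minima of strongly convex functions). Let $f=\min_ig_i$, where the $g_i\in C^3$ have distinct minimizers and $0\prec\mu I\preceq\nabla^2g_i\preceq LI$. Take $f_1=\frac L2\|\cdot\|^2$ and $\psi_i=f_1-g_i$.

The descent estimate in the next proof is that of [17, Section 4.1].

**Lemma 3.** *Let $\gamma$ be admissible.*

*(i) Each bounded set contains finitely many base points.*

*(ii) Every pure run converges to a base point $\bar x$ with $f(\bar x)\le f(x^0)+\frac\gamma2\|x^0-x^{-1}\|^2$, and $i_k=i(\bar x)$ for all large $k$.*

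*(iii) If $\gamma>0$, then for almost every $w^0$, every run from $w^0$ is pure.*

*Proof.* (i) Otherwise, distinct base points with a common index $i$ converge to some $\bar x$. The branch $g_i$ is active at $\bar x$, and $\bar x$ is a nonisolated zero of $\nabla g_i$. This contradicts Assumption 1(b).

(ii) Put $d^k=x^k-x^{k-1}$. Adding the strong convexity inequalities for $f_1$ at $x^{k+1}$ and for $f_2$ at $x^k$ gives
$$f(x^k)-f(x^{k+1})\ge\tfrac{\sigma_1+\sigma_2}2\|d^{k+1}\|^2-\gamma\langle d^k,d^{k+1}\rangle.$$
Thus $f(x^k)+\frac\gamma2\|d^k\|^2$ decreases at step $k$ by at least $(\frac{\sigma_1+\sigma_2}2-\gamma)\|d^{k+1}\|^2$. By coercivity, $\{x^k\}$ is bounded and $d^k\to0$. Consequently,
$$\nabla g_{i_k}(x^k)=\nabla f_1(x^k)-\nabla f_1(x^{k+1})+\gamma d^k\to0.$$
Every limit point is therefore a base point. There are finitely many by (i), and $d^k\to0$, so the sequence converges. An index occurring infinitely often is active with zero gradient at the limit $\bar x$, and hence equals $i(\bar x)$.

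(iii) The set $D$ where $f_2$ is not differentiable is null. So is $\bigcup_{G\in\mathcal G}G^{-1}(D\times\mathbb R^n)$. By induction, a run starting outside this union never meets $D$ and is pure. $\square$

## 4 Local analysis at a base point

Fix a base point $\bar x$ and an admissible $\gamma>0$. Write
$$i=i(\bar x),\qquad\bar w=(\bar x,\bar x),\qquad A=\nabla^2f_1(\bar x),\qquad B=\nabla^2\psi_i(\bar x).$$
Then $\Phi_i(\bar w)=\bar w$ and
$$J:=D\Phi_i(\bar w)=\begin{pmatrix}A^{-1}(B+\gamma I)&-\gamma A^{-1}\\ I&0\end{pmatrix}.$$
The eigenvectors of $J$ for an eigenvalue $z$ are the vectors $(zv,v)$ with $v\ne0$ and $P(z)v=0$, where
$$P(z):=z^2A-z(B+\gamma I)+\gamma I.$$

### 4.1 The spectrum

**Lemma 4.**

*(i) At a saddle, $J$ has a real eigenvalue greater than one.*

*(ii) If $H\succ0$ and (W1) holds, every eigenvalue $z$ of $J$ is nonreal, with $|z|<1$ and $\gamma/L\le|z|^2\le\gamma/\sigma_1$.*

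*Proof.* (i) The least eigenvalue of $P(z)$ is negative at $z=1$, since $P(1)=H$. It is positive for large real $z$, so it vanishes in between.

(ii) Let $P(z)v=0$ with $\|v\|=1$, and put $a=v^*Av$ and $b=v^*Bv$. Then
$$az^2-(b+\gamma)z+\gamma=0,\qquad\sigma_1\le a\le L,\qquad\sigma_2\le b\le a-\mu.$$
Admissibility gives $\gamma<(a+b)/2<a$. By (W1), $0<\sqrt a-\sqrt\gamma<\sqrt\mu$. Hence
$$b+\gamma-2\sqrt{a\gamma}\le(\sqrt a-\sqrt\gamma)^2-\mu<0.$$
Since $b+\gamma>0$, the quadratic has negative discriminant, and $|z|^2=\gamma/a$. $\square$

### 4.2 Runs that stay on the branch of a ledge

Now let $\bar x$ be a ledge. For each branch $j$ active at $\bar x$, define $\ell_j(u,v):=\langle\nabla g_j(\bar x),u\rangle$, and set
$$\mathcal N:=\{w\in\mathbb R^{2n}:\ell_j(J^\nu w)=0\text{ for all active }j\text{ and }0\le\nu<2n\}.$$
This subspace is $J$-invariant by the Cayley–Hamilton theorem. It is proper because some $\ell_j$ is nonzero. Let $\Pi\ne0$ be the orthogonal projection onto $\mathcal N^\perp$.

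As in linear control theory, we call the ledge *observable* if $\mathcal N=\{0\}$. Equivalently, no nonzero vector in any complex kernel $\ker P(z)$ is orthogonal to all active gradients. This always holds for $n=1$. If the eigenvalues of $J$ are simple, it fails only when all active gradients lie in one of finitely many proper subspaces determined by $J$.

**Lemma 5.** *Assume (W1). There are $m\in\mathbb N$ and $\eta,C>0$ with the following property. If $0\le\delta\le\eta$, and a $\delta$-run satisfies $\|w^k-\bar w\|\le\eta$ and $i_k=\dots=i_{k+m}=i$, then*
$$\|\Pi(w^k-\bar w)\|\le C\big(\|w^k-\bar w\|^2+\delta\big).$$

*Proof.* Translate so that $\bar x=0$. By Lemma 4, Lemma 2 applies to $J$. Put $m=q+2n-1$ and $\tau=\|w^k\|^2+\delta$.

We have $\Phi_i(w)=Jw+O(\|w\|^2)$. For small $\eta$, induction using (2) gives
$$w^{k+\nu}=J^\nu w^k+O(\tau),\qquad\|w^{k+\nu}\|^2=O(\tau)\qquad(0\le\nu\le m),$$
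with constants independent of the run. If $j$ is active at $0$, then $g_j(0)=g_i(0)$, while $\nabla g_i(0)=0$. Therefore
$$-\delta\le g_j(x^{k+\nu})-g_i(x^{k+\nu})=\ell_j(J^\nu w^k)+O(\tau)\qquad(0\le\nu\le m).$$
Applying Lemma 2 to each vector $J^\nu w^k$ with $0\le\nu<2n$ yields $|\ell_j(J^\nu w^k)|\le C\tau$.

The seminorms $\max_{j,\,\nu<2n}|\ell_j(J^\nu w)|$ and $\|\Pi w\|$ have the same kernel $\mathcal N$, so they are equivalent. This proves the estimate. $\square$

Condition (W2) can be written $\gamma/\sigma_1<\sqrt{\gamma/L}$. By Lemma 4, quadratic terms then decay faster than every linear mode. This condition is familiar from the linearization of contractions [16], and it permits the following Lyapunov–Perron argument.

**Lemma 6.** *Assume (W1) and (W2). There is a closed neighborhood $U$ of $\bar w$ such that the closed set*
$$T:=\{w\in U:g_i\text{ is active at the first component of }\Phi_i^k(w)\text{ for all }k\ge0\}$$
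*satisfies*
$$\|\Pi(w-w')\|\le\tfrac12\|w-w'\|\qquad(w,w'\in T). \tag{3}$$
*In particular, $T$ is null.*

*Proof.* Again let $\bar w=0$. Choose $r>\sqrt{\gamma/\sigma_1}$ and $s<\sqrt{\gamma/L}$ with $r^2<s$. Both numbers are below one. Take a norm $\|\cdot\|_*$ with $\|J\|_*<r$, and let $U$ be its closed ball of radius $\varepsilon$. For small $\varepsilon$, the map $\Phi_i$ is an $r$-contraction of $U$ in this norm, and $U$ lies in the $\eta$-ball of Lemma 5.

Since $\mathcal N$ is invariant, $\Pi J=\hat J\Pi$, where $\hat J=\Pi J|_{\mathcal N^\perp}$. The eigenvalues of $\hat J$ are eigenvalues of $J$, so $\|\hat J^{-k}\|\le Cs^{-k}$.

Put $R(w)=\Phi_i(w)-Jw$. For $w\in T$, the orbit $w^k=\Phi_i^k(w)$ is a pure run, and
$$\hat J^{-k}\Pi w^k=\Pi w+\sum_{\nu=0}^{k-1}\hat J^{-\nu-1}\Pi R(w^\nu).$$
By Lemma 5, $\|\Pi w^k\|\le Cr^{2k}$, so the left side tends to zero. Thus
$$\Pi w=-\sum_{\nu\ge0}\hat J^{-\nu-1}\Pi R(\Phi_i^\nu(w)).$$
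On $U$ we have $\|R(u)-R(v)\|\le C\max\{\|u\|,\|v\|\}\|u-v\|$. Hence, for $w,w'\in T$,
$$\|\Pi(w-w')\|\le C\varepsilon\sum_{\nu\ge0}(r^2/s)^\nu\,\|w-w'\|,$$
with $C$ independent of $\varepsilon$. Taking $\varepsilon$ small gives (3).

It follows that $\|w-w'\|\le2\|(I-\Pi)(w-w')\|$ on $T$. So $T$ is a Lipschitz image of a subset of the proper subspace $\mathcal N$, and is null. $\square$

## 5 Convergence to local minimizers

### 5.1 Almost every starting point

**Theorem 1.** *Let $\gamma$ be admissible and satisfy (W1) and (W2).*

*(i) For almost every $(x^0,x^{-1})\in\mathbb R^{2n}$, every run of (1) converges to a strict local minimizer $x^*$ of $f$, and*
$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\sqrt{\gamma/\sigma_1}<1.$$

*(ii) Suppose also that $\nabla^2f_1$ is a constant multiple of the identity and that there are no saddles. Then the same conclusion holds, for almost every $x^0\in\mathbb R^n$, for every pure run with $x^{-1}=x^0$.*

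*Proof.* (i) For each saddle or ledge $\bar x$, let $T(\bar x)$ be the null set supplied by Lemmas 1 and 4(i), or by Lemma 6, respectively. A pure run converging to $\bar x$ eventually follows $\Phi_{i(\bar x)}$, by Lemma 3. So $w^k\in T(\bar x)$ for large $k$, and
$$w^0\in\bigcup_{\bar x}\ \bigcup_{G\in\mathcal G}G^{-1}(T(\bar x)).$$
This is a countable union of null sets. By Lemma 3, almost every initial pair therefore gives a pure run converging to a strict local minimizer.

The tail of this run is a convergent orbit of one map $\Phi_i$. Its root-convergence factor is at most the spectral radius of $J$, which is bounded in Lemma 4. Finally, $\gamma<\sigma_1^2/L\le\sigma_1$.

(ii) It suffices to show that $X:=\{x:G(x,x)\in T(\bar x)\}$ is null for each ledge $\bar x$ and each $G\in\mathcal G$. We use the conformally symplectic structure of the heavy-ball iteration [4].

Let $\nabla^2f_1=aI$, $\beta=\gamma/a$ and $\Omega(u,v)=(-v,u)$. Every derivative of every $\Phi_j$ has the form
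$$F(u,v)=(Mu-\beta v,\,u),\qquad M=M^\top. \tag{4}$$
Direct expansion gives $\langle\Omega F\xi,F\xi'\rangle=\beta\langle\Omega\xi,\xi'\rangle$.

We first check that $\Omega$ commutes with $\Pi$. Write $J$ in the form (4), and let $V$ be the space of first components of vectors in $\mathcal N$. From $J\mathcal N=\mathcal N$ we obtain $\mathcal N\subseteq V\times V$, and then $MV\subseteq V$. So $V\times V$ is $J$-invariant and is annihilated by every $\ell_j$. Hence $\mathcal N=V\times V$, which gives the commutation.

Suppose that the closed set $X$ has positive measure, and let $x\in X$ be a density point. Put
$$\Lambda:=DG(x,x)\{(u,u):u\in\mathbb R^n\}.$$
Every $u\in\mathbb R^n$ is a limit of quotients $(x_\nu-x)/t_\nu$ with $x_\nu\in X$ and $t_\nu\downarrow0$. Thus (3) gives $\|\Pi\xi\|\le\frac12\|\xi\|$ for all $\xi\in\Lambda$.

The form $\langle\Omega\xi,\xi'\rangle$ vanishes on the diagonal $\{(u,u)\}$, hence on $\Lambda$. As $\dim\Lambda=n$, we have $\Omega\Lambda=\Lambda^\perp$. Every $w\in\mathbb R^{2n}$ is therefore an orthogonal sum $\xi+\Omega\xi'$ with $\xi,\xi'\in\Lambda$, and
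$$\|\Pi w\|\le\tfrac12(\|\xi\|+\|\xi'\|)\le\|w\|/\sqrt2.$$
This is impossible for a nonzero orthogonal projection. $\square$

Combining Theorem 1 with Proposition 1 gives an explicit parameter rule.

**Corollary 1.** *For any problem satisfying Assumption 1, shift by $\rho=2L^2/\mu$ and take $\gamma=\rho-L$. Then RInDCA converges from almost every initial pair to a strict local minimizer, with root-convergence factor at most $\sqrt{1-\mu/(2L)}$.*

For comparison, unshifted DCA has factor $1-\mu/L$ when $f_1=\frac L2x^2$ and $f=\frac\mu2x^2$. The guarantee therefore preserves the order $L/\mu$ of the worst-case asymptotic iteration count.

### 5.2 All but finitely many starting points

The next result does not need (W2), and it covers starts from rest for a general $f_1$.

**Theorem 2.** *Let $\gamma$ be admissible and satisfy (W1). Suppose that there are no saddles and that every ledge is observable. For each compact $S\subset\mathbb R^{2n}$, there are a finite set $Z\subset\mathbb R^{2n}$ and constants $C,\delta_0>0$ and $r\in(0,1)$ with the following property.*

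*If $0\le\delta\le\delta_0$, then for every $\delta$-run with $w^0\in S$ and $\operatorname{dist}(w^0,Z)>C\delta$ there is a strict local minimizer $x^*$ of $f$ such that*
$$\|x^k-x^*\|\le C(r^k+\delta)\qquad\text{for all }k\ge0. \tag{5}$$
*In particular, every pure run from $S\setminus Z$ converges linearly to a strict local minimizer, with constants independent of the start.*

*Proof.* By Lemma 3, the limits of pure runs from $S$ form a finite set $\Sigma$ of local minimizers and ledges.

Consider a minimizer $x^*\in\Sigma$, with $w^*=(x^*,x^*)$ and $i=i(x^*)$. By Lemma 4, $\Phi_i$ is an $r$-contraction, for some $r<1$, on a ball about $w^*$ in a suitable norm $\|\cdot\|_*$. Shrink the ball so that the other branches exceed $g_i$ on it by a fixed positive amount. For small $\delta$, a $\delta$-run in this ball must use the index $i$, and (2) gives
$$\|w^{k+1}-w^*\|_*\le r\|w^k-w^*\|_*+C\delta. \tag{6}$$
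Hence the run stays in the ball.

Take one $r$ for all minimizers in $\Sigma$, and take $m$ and $\eta$ valid in Lemma 5 for all ledges in $\Sigma$. Decrease $\eta$ so that the $\eta$-ball about each $w^*$ lies in the ball just described, and so that $C\eta\le\frac12$ for the constant $C$ of Lemma 5.

We claim that there are $N$ and $\delta_0>0$ such that every $\delta_0$-run from $S$ satisfies, for some $k\le N$ and $\bar x\in\Sigma$,
$$\|w^k-\bar w\|<\eta,\qquad i_k=\dots=i_{k+m}=i(\bar x). \tag{7}$$
Otherwise, for each $\nu$ there is a $(1/\nu)$-run from $S$ for which (7) fails at all $k\le\nu$. By a diagonal argument, we may assume that their initial states converge and that each $i_k$ is eventually independent of $\nu$. By (2) and continuity, these runs converge termwise to a pure run from $S$. That run satisfies (7) at some $k$, by Lemma 3. So do the approximating runs for large $\nu$, a contradiction.

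Decrease $\delta_0$ so that (6) and Lemma 5 apply. Consider a $\delta$-run from $S$ with $\delta\le\delta_0$, and take $k$ and $\bar x$ as in (7). The first $N+1$ states of all such runs lie in a fixed bounded set. If $\bar x$ is a minimizer, this fact and (6) give (5).

If $\bar x$ is a ledge, then $\Pi=I$. Lemma 5 and the choice of $\eta$ give $\|w^k-\bar w\|\le C\delta$. Let $Z$ be the finite set of all points
$$\Phi_{j_0}^{-1}\circ\dots\circ\Phi_{j_{\nu-1}}^{-1}(\bar w),$$
where $0\le\nu\le N$, the indices lie in $\mathcal I$, and $\bar x\in\Sigma$ is a ledge. The inverse maps are Lipschitz on bounded sets. Applying them $k$ times and using (2), we obtain $\operatorname{dist}(w^0,Z)\le C\delta$. This case is excluded by hypothesis once the constant in the statement is large enough. $\square$

**Remark 1.** Ledges can be destroyed by small changes in the data, but Theorem 2 still describes the perturbed problem. Replace each $\psi_j$ by $\psi_j+c_j+\langle v,\cdot\rangle$, with $|c_j|\le\delta/2$ and $\|v\|\le\delta$. Pure runs of the new problem are $\delta$-runs of the old one.

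Such a change can turn a ledge into a shallow strict local minimizer. By Theorem 2, the points $x^0$ in a bounded set whose pure runs from rest converge to it lie in a fixed number of balls of radius $O(\delta)$. Their volume is $O(\delta^n)$. For DCA the basin need not shrink at all: in the first example of the next section, it contains $(0,\infty)$ even after $\max\{0,-x\}$ is replaced by $\max\{0,-x-\delta\}$.

## 6 Sharpness results

### 6.1 Both ends of the window

**Theorem 3.** *Let $\sigma_2\ge0$, $\mu>0$ and $\sigma_2+\mu<\sigma_1\le L$. Suppose that $\gamma$ is admissible and violates (W1) or (W2). Then some problem satisfying Assumption 1 with these constants, with $n\le3$ and quadratic $f_1,\psi_i$, has a ledge that attracts a nonempty open set of initial pairs.*

*Proof.* Suppose first that (W1) fails. Take
$$f_1(x)=\tfrac L2x^2,\qquad f_2(x)=\tfrac{L-\mu}2x^2+\max\{0,-x\}.$$
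The base points are the ledge $0$ and the minimizer $-1/\mu$. While $x^k>0$, the iteration reads
$$Lx^{k+1}=(L-\mu+\gamma)x^k-\gamma x^{k-1}.$$
Since $(\sqrt L-\sqrt\gamma)^2\ge\mu$, its characteristic roots are real, with $0\le z_-\le z_+$ and $z_+>0$. Both are below one, because their product is $\gamma/L<1$ and the characteristic polynomial equals $\mu>0$ at $z=1$. We have
$$x^{k+1}-z_-x^k=z_+(x^k-z_-x^{k-1}).$$
Thus every run with $x^0>\max\{0,z_-x^{-1}\}$ stays positive and converges to $0$. This includes all starts $x^{-1}=x^0>0$.

Now suppose that (W1) holds and $\gamma\ge\sigma_1^2/L$. Write $x=(t,u)\in\mathbb R\times\mathbb C\cong\mathbb R^3$ and $\varepsilon=\sigma_1-\sigma_2-\mu>0$. Take
$$f_1=\tfrac L2t^2+\tfrac{\sigma_1}2|u|^2,\qquad g_1=\tfrac\mu2(t^2+|u|^2),\qquad g_2=g_1+t+\tfrac\varepsilon2|u|^2,$$
and $\psi_j=f_1-g_j$. Both $\psi_j$ are $\sigma_2$-convex. The base points are the ledge $0$ and the minimizer $(-1/\mu,0)$, and Assumption 1 holds.

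Under $\Phi_1$ the variables decouple. By Lemma 4 the characteristic roots are nonreal and lie inside the unit circle, so the orbits have the form
$$t_k=\operatorname{Re}(c\,\omega^k),\qquad u_k=a\zeta^k+b\bar\zeta^k,\qquad|\omega|^2=\gamma/L,\quad|\zeta|^2=\gamma/\sigma_1.$$
Here $(a,b,c)\in\mathbb C^3$ are real-linear coordinates for the initial pair. The failure of (W2) means that $|\omega|\le|\zeta|^2$. On the nonempty open set $|c|<\frac\varepsilon2(|a|-|b|)^2$, we therefore have
$$t_k+\tfrac\varepsilon2|u_k|^2\ge\big(\tfrac\varepsilon2(|a|-|b|)^2-|c|\big)|\zeta|^{2k}>0\qquad(k\ge0).$$
Only $g_1$ is ever active, so these orbits are runs of (1). They converge to the ledge. $\square$

### 6.2 The refined range is needed

We now allow arbitrary decompositions with a $C^2$ first component.

**Lemma 7.** *Let $f=f_1-f_2$ on $\mathbb R$, with $f_1,f_2$ convex and $f_1\in C^2$. Suppose that $f=g$ on $(0,\infty)$, where $g\in C^2(\mathbb R)$, $g'(0)=0$ and $g'>0$ on $(0,\infty)$. Put $a=f_1''(0)$ and $h=g''(0)$. If $0\le\sqrt\gamma<\sqrt a-\sqrt h$, then every run of (1) with sufficiently small $x^{-1}=x^0>0$ decreases to $0$.*

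*Proof.* Let $p(s)=as^2-(a-h+\gamma)s+\gamma$ and $z=(a-h+\gamma)/(2a)$. The hypothesis gives $0<z<1$ and $p(z)<0$. Hence, for all $x$ in some interval $(0,\eta]$,
$$f_1'(x)-g'(x)+\gamma(1-1/z)x-f_1'(zx)=-\frac{p(z)}z\,x+o(x)>0.$$
Suppose that $0<x^k\le\eta$ and $x^k\le x^{k-1}\le x^k/z$. The next iterate solves
$$f_1'(x^{k+1})=f_1'(x^k)-g'(x^k)+\gamma(x^k-x^{k-1}).$$
The right side lies strictly between $f_1'(zx^k)$ and $f_1'(x^k)$. Since $f_1'$ is continuous and nondecreasing, solutions exist, and they all lie in $(zx^k,x^k)$.

By induction the run is positive and decreasing. Its limit is a zero of $g'$, and so equals $0$. $\square$

**Theorem 4.** *For $\kappa>1$, let $f(x)=\min\{\frac12x^2,\frac\kappa2x^2+x\}$. Its origin is not d-stationary, and its global minimizer is $-1/\kappa$.*

*(i) Take any DC decomposition of $f$ with $f_1\in C^2$ and strong convexity parameters $\sigma_1,\sigma_2\ge0$. Every run from rest with sufficiently small $x^0>0$ converges to $0$ in each of these cases:*

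- *$\kappa\ge9$, and the method is DCA ($\gamma=0$) or InDCA ($0\le\gamma<\sigma_2/2$);*
- *$0\le\gamma\le c(\sigma_1+\sigma_2)$, where $0<c<1/2$ and $\kappa\ge(1-\sqrt{2c})^{-2}$.*

*(ii) For every $\kappa>1$, there are a decomposition with quadratic $f_1$ and an admissible $\gamma$ such that every pure run from rest converges to $-1/\kappa$, except for finitely many $x^0$ in each bounded interval.*

*Proof.* (i) Let $a=f_1''(0)$. Convexity of $f_2=f_1-f$ just to the left of $0$ gives $a\ge\kappa$. Taking second derivatives just to the right of $0$ gives $\sigma_1\le a$ and $\sigma_2\le a-1$.

In the first case, $\gamma<(a-1)/2\le(\sqrt a-1)^2$, because $a\ge9$. In the second case,
$$\gamma<2ca\le(1-\kappa^{-1/2})^2a\le(\sqrt a-1)^2.$$
In both cases Lemma 7 applies with $h=1$.

(ii) The decomposition $f_1=\frac\kappa2x^2$, $f_2=\max\{\frac{\kappa-1}2x^2,-x\}$ satisfies Assumption 1 with $L=\kappa$ and $\mu=1$. Its base points are $-1/\kappa$ and the ledge $0$, which is observable because $n=1$. Apply Proposition 1(i) and Theorem 2. $\square$

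For $\kappa=9$ no shift is needed, and every $\gamma\in(4,4.5)$ works. This includes the rule $\gamma=0.495(\sigma_1+\sigma_2)$ used in the denoising experiments of [17].

**Remark 2.** The nonsingularity of $H$ cannot be dropped. For $f(x)=x^4+\min\{0,x\}$ and any decomposition with $f_1\in C^2$, admissibility gives $\gamma<f_1''(0)$. Lemma 7 with $h=0$ then shows that the origin, which is not d-stationary, attracts all small positive starts from rest.

Nor can the smoothness of $f_1$ be dropped. Take $f_1=|x|+\frac{1+\rho}2x^2$ and $f_2=\max\{0,2x\}+\frac\rho2x^2$, with any $\rho,\gamma\ge0$. Every sufficiently small negative initial pair gives $x^1=0$. The selection $y^k=0$ keeps the run there, although $f'(0;1)=-1$.

## 7 Conclusion and perspective

For DC programs satisfying Assumption 1, inertia alone leads almost surely to a local minimizer when an admissible step-size satisfies $(\sqrt L-\sqrt\mu)^2<\gamma<\sigma_1^2/L$, and both bounds are sharp. The range of You and Niu meets this window after a quadratic shift, and its factor $1/2$ cannot be lowered without losing the guarantee. The upper bound shows that the largest admissible step-size is not always the safest.

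Our parameter rule needs bounds on $L$ and $\mu$, and it is natural to ask whether a slowly increasing shift removes this need. The constants in Theorem 2 come from compactness and are not explicit. We have also not treated manifolds of base points, or base points at which several active branches have zero gradient.
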